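# Rounding a time-indexed formulation for unrelated parallel machines with congestion $O((\log n)^{1-\varepsilon})$ in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-indexed formulation for $n$ jobs on unrelated parallel machines, with arbitrary costs and arbitrary sets of allowed starting times. Randomized rounding turns a fractional solution into a schedule on $O(\log n/\log\log n)$ copies of each machine, and this is best possible for the LP-relaxation. We strengthen the relaxation by iterating the disjunction behind the inequalities of Sousa and Wolsey. The new relaxation has quasi-polynomial size. We show that it can be rounded, with no increase in expected cost, using $O((\log n)^{1-\varepsilon})$ copies of each machine, where $\varepsilon>0$ is a small absolute constant. This gives a randomized quasi-polynomial-time $O((\log n)^{1-\varepsilon})$-approximation for discrete machine minimization.

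**Mathematics Subject Classification.** 90B35, 90C10, 68W25.

**Keywords.** Unrelated machine scheduling, time-indexed formulation, lift-and-project, machine minimization, randomized rounding.

## 1. Introduction

Valid inequalities for time-indexed formulations have been studied for more than thirty years; see Dyer and Wolsey [8], Sousa and Wolsey [13], Crama and Spieksma [7] and van den Akker *et al.* [14]. Berghman, Spieksma and T'kindt [3] carry this theory over to unrelated parallel machines with arbitrary starting costs. They measure experimentally how much cutting planes and variable fixing strengthen the LP-relaxation. Here we ask what a strengthened relaxation can guarantee in the worst case.

When starting times can be forbidden, feasibility alone is NP-hard, so no guarantee on cost is possible without extra resources. We therefore measure a relaxation by the number of copies of each machine needed to attain its value. For the LP-relaxation this number is $\Theta(\log n/\log\log n)$. The upper bound is the randomized rounding of Raghavan and Thompson [12]; for the lower bound, see Chuzhoy *et al.* [4].

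The same question underlies *discrete machine minimization*. Each job has a list of intervals, and one interval per job must be chosen so that as few identical machines as possible are needed. Chuzhoy and Naor [6] prove $\Omega(\log\log n)$-hardness of approximation, unless NP $\subseteq$ DTIME$(n^{O(\log\log\log n)})$. The best published ratio that we know of is still $O(\log n/\log\log n)$. Better ratios are known when the intervals of a job are all its positions between a release date and a deadline [1, 4], but they do not cover arbitrary lists. For the more general problem of routing in directed graphs, the ratio of randomized rounding is optimal under a standard complexity assumption [5].

In this paper we (1) define a hierarchy of relaxations whose first level implies the inequalities of [13], (2) show that a level of at most $(\ln n)^{1/20}$ can be rounded using $O((\log n)^{1-\varepsilon})$ copies of each machine, with no loss in expected cost, and (3) obtain the same ratio for discrete machine minimization. This improves on randomized rounding by a power of $\log n$. The algorithm is randomized and takes quasi-polynomial time. The constant $\varepsilon$ is explicit but very small, so the result is a theoretical one.

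The hierarchy is a lift-and-project construction in the sense of [2, 10]. The probabilistic analysis counts witnesses, in the spirit of Moser and Tardos [11]. The main new tool is a random walk on partially ordered sets, whose setting resembles that of on-line chain partitioning [9].

Section 2 gives the formulation, and Section 3 recalls the known inequalities. Section 4 introduces the hierarchy and states the main theorem. The rounding algorithm is described in Section 5 and analyzed in Section 6. Section 7 concludes, and Appendix A treats the random walk.

## 2. Integer programming formulation

An *option* of job $j$ is a set of consecutive periods on one machine during which $j$ may be processed. Option $I$ has a rational cost $c_I$. Let $\mathcal I_j$ be the set of options of job $j$, and let $N$ be the total number of options. Options of different jobs are regarded as different objects. Their lengths are arbitrary, so processing times may depend on the machine and on the starting time.

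As in [3], we concatenate the horizons of the machines into one line. We keep only those periods in which some option starts. This does not change which sets of options share a period, and it leaves at most $N$ periods. The time-indexed formulation is

$$\min \sum_I c_Ix_I \tag{2.1}$$

subject to

$$\sum_{I\in\mathcal I_j}x_I=1\qquad\text{for all jobs } j, \tag{2.2}$$

$$\sum_{I\ni q}x_I\le 1\qquad\text{for all periods } q, \tag{2.3}$$

$$x_I\in\{0,1\}\qquad\text{for all options } I. \tag{2.4}$$

We denote the feasible set of its LP-relaxation by $Q_0$.

An *assignment* chooses one option for each job. Its *congestion* is the largest number of chosen options that share a period. Since interval graphs are perfect, an assignment of congestion $L$ can be executed on $L$ copies of each machine. The feasible schedules are the assignments of congestion 1.

## 3. Known valid inequalities

A *window* is a nonempty set of consecutive periods. For a window $V$, put
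$$\operatorname{cov}_x(V)=\sum_{I\supseteq V}x_I .$$
In this notation, the inequalities of Sousa and Wolsey [13] state that, for each job $j$ and window $V$,

$$\sum_{I\in\mathcal I_j:\ I\cap V\neq\emptyset}x_I+\sum_{I\notin\mathcal I_j:\ I\supseteq V}x_I\le1. \tag{3.1}$$

A standard example shows their use. For $d\ge2$, split a horizon of $d^d$ periods recursively into $d$ equal parts. For each part with more than one period, including the whole horizon, create a job whose options are its $d$ subparts. The vector $x\equiv1/d$ lies in $Q_0$. Following the chosen options downward shows that every assignment has congestion $d=\Theta(\log n/\log\log n)$. Inequality (3.1) cuts off $x$: take for $V$ an option of the top job, and for $j$ the job created for $V$.

The reason behind (3.1) is that, if one job occupies all of $V$, then $j$ must fit elsewhere. We now require this of all jobs at once, and iterate.

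## 4. A new class of relaxations

### 4.1. The hierarchy

For $i\ge0$, let $Q_{i+1}$ consist of those $x\in Q_0$ such that, for every window $V$ with $\operatorname{cov}_x(V)>0$, there is a vector $x^V\in Q_i$ with

$$\operatorname{cov}_{x^V}(V)=1,\qquad \operatorname{cov}_x(V)\,x^V\le x. \tag{4.1}$$

**Fact 4.1.** *For $r\ge1$, the set $Q_r$ contains all feasible schedules and is the projection of a linear program of size $N^{O(r)}$.*

Indeed, for a feasible schedule one can take $x^V=x$. Moreover, the conditions become linear in the variables $y^V=\operatorname{cov}_x(V)x^V$. Whenever a point of $Q_r$ is given, we assume that its auxiliary vectors are given with it.

**Theorem 4.2.** *There are an absolute constant $\varepsilon>0$ and an integer $r=r(n)\le\max\{1,(\ln n)^{1/20}\}$ with the following property. Given $x\in Q_r$ and arbitrary costs, a randomized algorithm returns an assignment of congestion $O((\log n)^{1-\varepsilon})$ and expected cost at most $\sum_Ic_Ix_I$. Its expected running time is polynomial in $N^r$ and the encoding length of the input.*

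By optimizing over $Q_r$, we thus either prove that (2.1) to (2.4) is infeasible, or find such an assignment with expected cost at most the optimum.

**Corollary 4.3.** *Discrete machine minimization has a randomized $O((\log n)^{1-\varepsilon})$-approximation algorithm with quasi-polynomial expected running time.*

*Proof.* For $m=1,\dots,n$, form the instance with $m$ machines in which each listed interval is an option on each machine. The smallest $m$ with $Q_r\ne\emptyset$ is at most the optimum. Apply Theorem 4.2 to that instance. □

### 4.2. Parameters

We assume throughout that $n$ exceeds a sufficiently large absolute constant. Otherwise we take $r=1$ and give each job its cheapest option. Put

$$R=2^{10},\quad C=2^{24},\quad \varepsilon=\frac1{2000C},\quad w=\lfloor(\ln n)^{\varepsilon}\rfloor,\quad r=w^{100C},\quad M=2w^2r,$$

$$b=\Big\lceil\frac{\ln n}{w^5r}\Big\rceil,\qquad h=8w^4b,\qquad K=wh,\qquad F=rK.$$

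Let $D$ be the smallest power of $R$ exceeding $16w^7r$, and put

$$g=\Big\lfloor \frac b{2D}\Big\rfloor,\qquad \gamma=2^{-5D^2},\qquad \Lambda=2\gamma^{-r}.$$

Then

$$8\ln n\le F\le16\ln n,\qquad r\le M<D\le2^{14}w^7r\le(\ln n)^{0.06},\qquad g\ge\frac{\ln n}{D^2}>2r. \tag{4.2}$$

We aim for congestion $O(F/w)$.

### 4.3. Contexts

Fix $x\in Q_r$. A *context* is a sequence $\sigma$ of pairwise disjoint windows with an associated vector $x^\sigma\in Q_{r-|\sigma|}$. The empty sequence is a context, with vector $x$. A context $\sigma$ *extends by* a window $V$ if

- $|\sigma|<r$,
- $V$ is disjoint from the windows of $\sigma$, and
- $\operatorname{cov}_{x^\sigma}(V)\ge\gamma$.

Appending $V$ then gives a context with vector $(x^\sigma)^V$. By (4.1), every context satisfies $x^\sigma\le\gamma^{-r}x$.

By (4.1) and (2.3), an option in the support of $x^\sigma$ that meets a window of $\sigma$ contains that window. Hence the options meeting windows of $\sigma$ have total $x^\sigma$-value at most $r$. Call a job *exceptional* for $\sigma$ if more than half of its value lies on these options. At most $2r$ jobs are exceptional.

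Let $z_j^\sigma$ be the probability distribution that $x^\sigma$ defines on $\mathcal I_j$, conditioned on avoiding all windows of $\sigma$ unless $j$ is exceptional. Then

$$z_j^\sigma(I)\le\Lambda x_I,\qquad\text{and}\qquad\sum_j\ \sum_{I\in\mathcal I_j:\,I\ni q}z_j^\sigma(I)\le2\quad\text{for every period }q. \tag{4.3}$$

## 5. Rounding the relaxation

The algorithm has $r$ rounds. In each round, every job draws options from several contexts. Places where many options pile up are recorded, and jobs that land there later learn the record. Each job uses its records to choose its contexts.

If a period is congested in many rounds, its records form a long chain, in which each was produced by jobs that knew the earlier ones. We choose the contexts so that such a chain would force some context to have two windows containing the period, which is impossible.

### 5.1. A random walk

A job does not know which chain will matter. The following result removes this difficulty.

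**Proposition 5.1.** *Let $D$ be a power of $R$. To every poset $X$ with fewer than $D$ elements one can attach, in time polynomial in $D$, a probability distribution $\kappa_X$ on $X\cup\{\mathrm{stop}\}$, so that the following holds.*

*Let $P$ be a poset with at most $D$ elements. Consider the random walk that moves from $v\in P$ according to $\kappa_{\{u\in P:\,u<v\}}$. For every chain with $\ell\ge1$ elements, there is a starting point from which the expected number of chain elements visited, counting the start, is at least*
$$2^{-990}D^{1/10}(\ell/D)^C .$$

The proof is given in Appendix A.

### 5.2. Records, versions and bundles

Each job $j$ maintains a set $W_j$ of records, called its *version*. A *draw* is one sampling of an option by a job from some $z_j^\sigma$. Its *class* consists of the round, the version of the job at that moment, and $\sigma$. Some draws are accepted at the end of their round, and are called *candidates*. Each period will lie in at most $K$ candidates of any one round.

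**Records.** After round $t$, for each $i=1,\dots,w$, partition the line into windows from left to right. Starting at the first unused period, take the longest window contained in at least $ih$ candidates of round $t$. If there is none, take that period alone.

Suppose that period $q$ lies in $s\ge2h$ candidates of round $t$. Put $i=\lfloor s/h\rfloor-1$, and let $V$ be the window containing $q$ in the $i$th partition. We say that $q$ *displays* the record $(t,i,V)$. The *members* of this record are the candidates of round $t$ that contain $V$. Thus all members contain $q$, and fewer than $2h$ of the round-$t$ candidates containing $q$ are not members.

Versions will have at most $M$ records. They will also be *closed*: a version that contains a record includes the versions of all its members.

**Bundles.** Suppose that a record $u$ has at least $b$ members with the same version $W$. Then the pair $\beta=(u,W)$ is a *bundle* of $u$. Its members are the $b$ members of $u$ with version $W$ that end last, with ties broken arbitrarily. We write $W(\beta)=W$, and $V_\beta$ for the intersection of these $b$ options.

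Put $\beta'<\beta$ if $\beta'$ is a bundle of a record in $W(\beta)$. This is a partial order, since versions are closed and contain only records of earlier rounds. Let $X(W)$ be the poset of all bundles of records in $W$. The predecessors of $\beta$ form $X(W(\beta))$, and
$$|X(W)|\le MK/b=16w^7r<D.$$

**The contexts of a version.** We define a distribution $\pi_W$ on contexts recursively, starting from the following experiment. Sample from $\kappa_{X(W)}$. If the outcome is "stop", output the empty context. If it is a bundle $\beta$, sample $\sigma$ from $\pi_{W(\beta)}$, append $V_\beta$ if $\sigma$ extends by $V_\beta$, and output the result.

Fewer than $D$ different windows occur in this experiment. By Carathéodory's theorem, we can compute a distribution on at most $D$ of its outputs that preserves, for each window, the probability of occurring in the context. This distribution is $\pi_W$, and all jobs with version $W$ use the same one. By induction, the contexts used in round $t$ have at most $t-1$ windows.

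### 5.3. The algorithms

---

**Algorithm 1.** Generating candidates.

Set $W_j=\emptyset$ for all $j$. For $t=1,\dots,r$:

1. Every job $j$ makes a new draw from $z_j^\sigma$ for each $\sigma$ in the support of $\pi_{W_j}$. These draws are its *proposals* in round $t$.
2. While one of the following rules applies to the first period $q$ of a proposal of some job $j$, apply it.
   - (a) If $q$ displays a record $u\notin W_j$ of an earlier round, add to $W_j$ the record $u$ and all records in the versions of its members.
   - (b) If $q$ lies in a proposal of a job $j'$ with $|W_{j'}|=|W_j|$ and $W_{j'}\ne W_j$, replace $W_j$ by $W_j\cup W_{j'}$.

   After each application, fail if $|W_j|>M$. Otherwise $j$ discards its proposals and draws new ones as in Step 1.
3. Scan the proposals by nondecreasing first period. Accept a proposal of class $(t,W,\sigma)$ if its first period lies in fewer than $K$ accepted proposals of this round, and in fewer than $K\pi_W(\sigma)$ accepted proposals of its class.
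4. Form the records of round $t$.

---

**Algorithm 2.** Selecting an assignment.

1. Give each job one of its candidates from the earliest round in which it has one. Fail if it has none.
2. While the first period of some job's current candidate lies in at least $K$ current candidates of strictly later rounds, move that job to a candidate of the next round in which it has one. Fail if there is no such round.
3. Return the current candidates.

---

We will use four consequences of these definitions.

- **(P1)** A job draws at most once in each class, and at most $(r+M)D\le2D^2$ times in total.
- **(P2)** A period lies in at most $K$ candidates of a round, and in fewer than $K\pi_W(\sigma)+1$ candidates of class $(t,W,\sigma)$.
- **(P3)** If a job has no candidate in round $t$, then at least $K$ candidates of round $t$ contain the first period of one of its final proposals.
- **(P4)** Two candidates of one round that share a period and have versions of equal size have the same version.

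For (P3), either some proposal failed the first test in Step 3, or all failed the second test and we sum over the contexts. For (P4), one of the two candidates contains the first period of the other, and rule (b) no longer applies.

## 6. Analysis of the algorithm

### 6.1. Two likely events

Call a set of draws *connected* if it can be ordered so that each draw after the first either belongs to the same job as an earlier one or contains the first period of an earlier one. This order need not be chronological.

**Lemma 6.1.** *With probability $1-o(1)$, both of the following hold throughout Algorithm 1.*

*(i) For every connected set of at most $2D^2$ draws, fewer than $F$ candidates contain the first period of a draw in the set.*

*(ii) If at least $g$ draws of one class, with context $\sigma$, have a nonempty intersection $V$, then $\operatorname{cov}_{x^\sigma}(V)\ge\gamma$.*

*Proof.* A *pattern* is a sequence of at most $4D^5$ triples $(j,k,I)$, with $I\in\mathcal I_j$, $x_I>0$ and $1\le k\le2D^2$, in which the pairs $(j,k)$ are distinct and the options satisfy the condition for connectedness. It *occurs* if, for each triple, the $k$th draw of job $j$ is $I$. Its *weight* $\omega$ is the product of the numbers $\Lambda x_I$.

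The choices for the first triple have total weight at most $2nD^2\Lambda$. Given $s$ triples, the choices for the next have total weight at most $4sD^2\Lambda$, by (2.2) and (2.3). Since $\ln\Lambda=O(D^3)$, the total weight of all patterns is at most

$$n\exp(O(D^8))=n^{1+o(1)}. \tag{6.1}$$

Fix a pattern. Suppose that, before each draw outside the pattern, a set of target options is chosen as a function of the past. Let $p$ be the conditional probability of hitting the target, and suppose that these probabilities always sum to at most $\mu$. We claim that, for $a\ge\mu$,

$$\Pr(\text{the pattern occurs and there are at least }a\text{ hits})\le\omega\,(e\mu/a)^a. \tag{6.2}$$

To see this, put $\xi=a/\mu$ and form a product over the draws in chronological order. A draw prescribed to be $I$ contributes $\mathbf 1[\text{it equals }I]/(\Lambda x_I)$. Any other draw contributes $\xi^{\mathbf 1[\text{hit}]}e^{-(\xi-1)p}$. Using (4.3), each factor has conditional expectation at most 1. On the event in (6.2), the product is at least $\xi^ae^{-a}/\omega$. Markov's inequality proves the claim.

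Suppose that a connected set violates (i). By (P4), the candidates containing a given period belong to at most $r(M+1)D\le D^3$ classes. From each class that appears among the candidates counted in (i), add to the set the counted candidate that was drawn first. This gives an occurring pattern of length at most $4D^5$.

Give a draw a nonempty target only if a draw of the pattern has already been made in its class. The target then consists of the options containing the first period of some option of the pattern. By (P1) and (4.3), we may take $\mu=2(4D^5)^2=o(\ln n)$. There are at least $F-4D^5\ge7\ln n$ hits. By (6.1) and (6.2), the probability that (i) fails is $o(1)$.

Suppose that some draws violate (ii). Take one that starts last, one that ends first, and the one drawn first. They form a pattern of length at most three, whose options intersect in $V$. Let $\sigma$ be the context of its earliest draw. If $\operatorname{cov}_{x^\sigma}(V)<\gamma$, give the later draws of that class the target $\{I:I\supseteq V\}$. All other targets are empty. We may take $\mu=2\gamma$, and there are at least $g-3$ hits. Since $(2e\gamma/(g-3))^{g-3}\le\gamma^{g-3}\le n^{-3}$, the result follows from (6.1) and (6.2). □

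In Sections 6.2 and 6.3 we assume (i) and (ii). The arguments there are deterministic.

### 6.2. The algorithms do not fail

**Lemma 6.2.** *Algorithm 1 does not fail.*

*Proof.* We first show that, if a set of periods displays $m$ different records, then at least $mh/(2w)$ candidates meet this set.

Fix $t$ and $i$, and suppose that $m_{ti}$ of the records have the form $(t,i,V)$. Order their windows from left to right. Choose a displaying period of the set in the first window, in the third, and so on. Each chosen period lies in at least $(i+1)h$ candidates of round $t$.

A candidate containing two successive chosen periods contains the skipped window and the period after it. By maximality of that window, there are fewer than $ih$ such candidates. Each chosen period therefore contributes at least $h$ new candidates, and at least $m_{ti}h/2$ candidates of round $t$ meet the set. Averaging over $i$ and summing over $t$ proves the assertion.

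Next, let $u$ be a record in a version $W$ of job $j$. We claim that there is a connected sequence of at most $2|W|$ draws, beginning with a draw of $j$, in which the first period of the last draw displays $u$.

Consider the moment when $j$ learns $u$ through a proposal $I$. If $u$ is displayed at the first period of $I$, then $I$ alone suffices. Otherwise this period lies in a draw $I'$ whose version $W'$ contains $u$. Under both rules, the new version of $j$ strictly contains $W'$. Placing $I,I'$ before the sequence for $W'$ proves the claim by induction. Since $|W'|\le M$, the sequence has at most $2M+2$ draws, even at a moment of failure.

If a version exceeds size $M$, take the sequences of $M+1$ of its records. Their union is connected and has at most $2(M+1)^2\le2D^2$ draws. Their first periods meet at least $(M+1)h/(2w)>F$ candidates, contradicting (i). □

**Lemma 6.3.** *Algorithm 2 does not fail.*

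*Proof.* Suppose that it fails at job $j_0$. We construct jobs $j_i$ and numbers $a_i<a_i'$ such that $j_i$ has no candidate in any round strictly between $a_i$ and $a_i'$. Put $a_0'=r+1$. Let $a_0$ be the round of the current candidate of $j_0$, or 0 if there is none.

If $a_i=0$, stop. Otherwise let $B_i$ be a set of $K$ current candidates that forced $j_i$ to leave round $a_i$. Take the element of $B_i$ that became current first. Let $j_{i+1}$ be its job and $a_{i+1}'>a_i$ its round. Let $a_{i+1}$ be the round from which that job moved to it, or 0 if it was current from the start.

All elements of $B_{i+1}$ became current before all elements of $B_i$, so the sets $B_i$ are disjoint. The candidates used by the jobs $j_i$ in rounds $a_i$ and $a_i'$ form a connected sequence. Since $rK=F$, statement (i) shows that the construction stops after fewer than $r$ steps.

For a round $t$, take the smallest $i$ with $a_i<t$. Then $t<a_i'$, so $j_i$ has no candidate in round $t$. Add its final proposals of that round to the connected set. After doing this for all rounds, we have at most $2r+rD\le2D^2$ draws. By (P3), their first periods meet at least $rK=F$ candidates, contradicting (i). □

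### 6.3. The congestion

**Lemma 6.4.** *A chain of bundles whose windows share a period has fewer than $r/(2w^2)$ elements.*

*Proof.* For a bundle $\beta$, let $\rho_\beta$ be the probability that a context sampled from $\pi_{W(\beta)}$ extends by $V_\beta$.

Suppose that at least $g$ members of $\beta$ have context $\sigma$. By (ii), $\operatorname{cov}_{x^\sigma}(V_\beta)\ge\gamma$. These members belong to different jobs and $g>2r$, so one of the jobs is not exceptional. Its option contains $V_\beta$ and avoids the windows of $\sigma$. Hence $\sigma$ extends by $V_\beta$.

Counting the members of $\beta$ by context and using (P2), we get $b\le K\rho_\beta+Dg$. Therefore

$$\rho_\beta\ge\frac b{2K}=\frac1{16w^5}. \tag{6.3}$$

Let $q$ be the period shared by the chain. Sample $\sigma$ from $\pi_{W(\beta)}$ and append $V_\beta$ if possible. Let $\psi(\beta)\le1$ be the probability that a window of the resulting context contains $q$.

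The windows of a context are disjoint, so the reduction by Carathéodory's theorem preserves the probability of covering $q$. Consequently,

$$\psi(\beta)=\mathbf 1[q\in V_\beta]\,\rho_\beta+\sum_{\beta'<\beta}\kappa_{X(W(\beta))}(\beta')\,\psi(\beta').$$

Thus $\psi(\beta)$ is the expected sum of $\mathbf 1[q\in V_{\beta'}]\rho_{\beta'}$ along the random walk started at $\beta$. By (6.3), from any start, the walk visits at most $16w^5$ elements of the chain in expectation.

The top of the chain and its predecessors form a poset with at most $D$ elements. If the chain has $\ell\ge r/(2w^2)$ elements, then $\ell/D\ge2^{-15}w^{-9}$. Also $D^{1/10}\ge w^{10C}$. Proposition 5.1 then gives a start with at least $2^{-990-15C}w^C>16w^5$ expected visits, a contradiction. □

**Proposition 6.5.** *Algorithm 2 returns an assignment of congestion at most $7F/w$.*

*Proof.* Fix a period $q$. Let $S_t$ be the set of returned candidates of round $t$ that contain $q$. Call round $t$ *heavy* if $|S_t|\ge6h$. The other rounds contribute at most $6hr=6F/w$, and each heavy round contributes at most $K$. It suffices to show that at most $r/w$ rounds are heavy. Suppose otherwise.

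*Choosing rounds.* For a heavy round $t$, let $q_t$ be the latest first period of an element of $S_t$. An element of $S_{t'}$, with $t'>t$, is *early for $t$* if it contains $q_t$. By the stopping rule of Algorithm 2, fewer than $K=wh$ candidates are early for $t$.

Let $t_1$ be the first heavy round. Let $t_{i+1}$ be the first heavy round after $t_i$ with fewer than $h$ elements that are early for $t_i$. Fewer than $w$ heavy rounds are skipped after each choice. We obtain $t_1<\dots<t_m$ with $m>r/w^2$.

Call a record *$i$-faithful* if it belongs to round $t_i$, is displayed at a period no later than $q$, and has all but fewer than $2h$ elements of $S_{t_i}$ as members. The round-$t_i$ record displayed at any period of $[q_{t_i},q]$ is $i$-faithful.

An element of $S_{t_{i+1}}$ that is not early for $t_i$ starts in this range. By rule (a), its version contains an $i$-faithful record.

*Counting versions.* Let $s_i$ be the $2h$th largest version size among the elements of $S_{t_i}$, counted with multiplicity. An $i$-faithful record has a member whose version has size at least $s_i$. A closed version containing this record thus has size greater than $s_i$.

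For $i\ge2$, let $S_i^*$ consist of the elements of $S_{t_i}$ that are not early for $t_{i-1}$ and have version size at most $s_i$. Then $|S_i^*|\ge3h$, and the version sizes in $S_i^*$ lie in $(s_{i-1},s_i]$. In particular, $0\le s_1<\dots<s_m\le M$. By (P4), at most $s_i-s_{i-1}$ versions occur in $S_i^*$.

Call an index $i\ge2$ *good* if $s_i-s_{i-1}\le8w^4$. At most $M/(8w^4)<m/4$ of the indices $2,\dots,m$ are not good. Hence at least $m/2$ are good.

*Building a chain.* For $i\ge2$, every $i$-faithful record has at least $h$ members in $S_i^*$. By closedness and induction, the version of each element of $S_i^*$ contains an $i'$-faithful record for every $i'<i$.

Let $i$ be good and let $u$ be $i$-faithful. At least $h/(8w^4)=b$ members of $u$ in $S_i^*$ share a version $W$. The members of the bundle $\beta=(u,W)$ start no later than $q$. Since they are chosen to end last, they end no earlier than $q$. Thus $q\in V_\beta$, and $W(\beta)$ contains an $i'$-faithful record for every $i'<i$.

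Start at the largest good index and descend through the good indices, each time taking a faithful record in the version of the bundle just found. This gives a chain of at least $m/2>r/(2w^2)$ bundles whose windows contain $q$, contradicting Lemma 6.4. □

### 6.4. The cost

*Proof of Theorem 4.2.* Repeat Algorithms 1 and 2 until they return an assignment of congestion at most $7F/w$. By the results above, each attempt succeeds with probability at least $1/2$. Each attempt takes polynomial time, given $x$ and its auxiliary vectors. Call the result the *reserve assignment*. By (P1) and (4.3), it uses option $I$ with probability at most $4D^2\Lambda x_I$.

For job $j$, let $Y_j$ be the cost of an option sampled according to $x$. Put
$$m_j=\mathbb EY_j,\qquad e_j=\mathbb E(Y_j-m_j)^+=\mathbb E(m_j-Y_j)^+ .$$
Take the cheapest half of the probability mass of job $j$, splitting an option if necessary, and double it. This defines a vector $x'\le2x$.

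If $\nu_j$ is a median of $Y_j$, the mean cost of job $j$ under $x'$ is $m_j-\mathbb E|Y_j-\nu_j|$. This is at most $m_j-e_j$, because $|Y_j-\nu_j|$ dominates $(Y_j-m_j)^+$ if $\nu_j\le m_j$, and dominates $(m_j-Y_j)^+$ otherwise.

Let each job sample an option from $x'$, independently of everything else. The job keeps this option if its first period lies in fewer than $K$ samples of other jobs. Otherwise it takes its reserve option. The congestion is at most $K+7F/w=O((\log n)^{1-\varepsilon})$.

Given its own sample, a job takes its reserve option with probability at most $\theta=2^K/K!$. Its expected cost is therefore at most

$$m_j-e_j+\theta\,(2+4D^2\Lambda)\,e_j .$$

Since $K\ge(\ln n)^{0.95}$ and $\ln\Lambda=O((\ln n)^{0.18})$, this is at most $m_j$. Summing over the jobs completes the proof. □

## 7. Conclusion

The bound $\Theta(\log n/\log\log n)$ is a limitation of the time-indexed LP-relaxation, and a relaxation of quasi-polynomial size beats it by a power of $\log n$. This holds for any number of unrelated machines, for arbitrary processing times and for arbitrary costs. In particular, discrete machine minimization is not hard to approximate within $(\log n)^{1-o(1)}$ under quasi-polynomial reductions, unless NP has randomized quasi-polynomial-time algorithms.

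Two questions remain open. The first is whether the same guarantee can be reached in polynomial time. The rounding consults only polynomially many contexts, but we solve a linear program that contains all of them. The second is the best possible exponent. Most of our loss comes from the constant $C$ in Proposition 5.1, which we have not tried to optimize.

## Appendix A.

We prove Proposition 5.1. Apart from $R$, $C$ and $D$, the notation here is independent of the rest of the paper.

**Clusters and clocks.** For $G\subseteq P$, let $d_G(v)$ be the number of predecessors of $v$ in $G$. We define a tree of subsets of $P$, called *clusters*. A cluster $G$ of rank $k$ carries a *clock* $t_G:G\to[0,R^k)$ satisfying

$$t_G(v)\ge d_G(v),\qquad t_G(v)-t_G(u)\ge d_G(v)-d_G(u)\quad\text{for }u<v. \tag{A.1}$$

The root is $P$, with rank $\log_RD$ and clock $d_P$. A cluster $G$ of rank $k\ge1$ has the children
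$$G_i=\{v\in G:\ iR^{k-1}\le t_G(v)<(i+1)R^{k-1}\},\qquad i=0,\dots,R-1,$$
of rank $k-1$, with clocks

$$t_{G_i}(v)=\tfrac12\big(t_G(v)-iR^{k-1}\big)+\tfrac12d_{G_i}(v). \tag{A.2}$$

Comparing $v$ with a minimal element $u\le v$ of $G_i$ gives $d_{G_i}(v)\le t_G(v)-t_G(u)$. Hence

$$d_{G_i}(v)\le t_{G_i}(v)\le t_G(v)-iR^{k-1}. \tag{A.3}$$

It follows from (A.2) and (A.3) that the new clock has the required range and satisfies (A.1).

**The walk.** At $v$, take the cluster $G$ of smallest rank such that, for some $i\ge3$, we have $v\in G_i$ and $G_{i-3}$ contains a predecessor of $v$. Move to a uniformly chosen predecessor of $v$ in $G_{i-3}$. If there is no such cluster, stop. This rule depends only on the poset $X$ of predecessors of $v$, so it defines $\kappa_X$.

For a nonempty chain $\tau$ in a cluster $G$, let $Z(G,\tau)$ be the sum, over all $v\in G$ with $v\le\max\tau$, of the expected number of visits to $\tau$ from $v$. By (A.1), this sum has at most $R^k$ terms. Proposition 5.1 follows by applying the next lemma to the root and averaging.

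**Lemma A.1.** *Let $G$ have rank $k$, let $\tau$ have $\ell$ elements, and put $\delta=\ell/R^k$. Then $Z(G,\tau)\ge(2R)^{k-90}\delta^C$.*

*Proof.* We use induction on $k$. For $k\le90$ the statement holds because $Z\ge1$ and $\delta\le1$. Let $k>90$, and put $\Delta=R^k$ and $\lambda=(2R)^{1/C}$. Then $\lambda-1\le8/C=2^{-21}$.

Suppose that a cluster $G'$ lying $j\ge1$ levels below $G$ satisfies $|\tau\cap G'|\ge\lambda^j\delta R^{k-j}$. Since $Z(G,\tau)\ge Z(G',\tau\cap G')$, induction finishes the proof. We may therefore assume that

$$|\tau\cap G'|\le\lambda^j\delta R^{k-j}\quad\text{for every cluster }G'\text{ lying }j\text{ levels below }G. \tag{A.4}$$

Taking $j=k$ gives $\delta\ge\lambda^{-k}$.

Write the chain as $\tau_1<\dots<\tau_\ell$, and put
$$N(a,c)=|\{z\in G:\tau_a\le z<\tau_c\}|\ge c-a .$$
By (A.1), for $a<c$ and $u,v\in G$,

$$u\le v,\quad\tau_c\le v,\quad\tau_a\not\le u\quad\Longrightarrow\quad t_G(v)-t_G(u)\ge N(a,c). \tag{A.5}$$

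We first show that (A.4) forces the numbers $N(a,c)$ to be large.

*Step 1. Let $a<b\le c$, and let $s\ge1$ be an integer with $3s\le k$ and $N(a,b)\ge2^{-s}\Delta$. Then*

$$N(a,c)\ge\Big(1-\frac1R\Big)\lambda^{-3s}\,\frac{c-b+1}{\delta}-2^{1-s}\Delta. \tag{A.6}$$

Consider the clusters $G'$ that lie $j$ levels below $G$ and meet $\{\tau_b,\dots,\tau_c\}$. In each, take the last element $v$ of this subchain. Let $T_j$ be the sum of the values $t_{G'}(v)$, and $N_j$ the sum of the values $d_{G'}(v)$. Let $U_j$ be the number of these clusters multiplied by $R^{k-j}$.

Within one parent, the right-hand sides of (A.3) for the chosen elements of its children are lengths of disjoint intervals. These intervals lie between 0 and the clock value of the parent's chosen element. This clock value also bounds the indices of the children concerned. Hence

$$T_{j+1}\le T_j\le\Delta,\qquad T_{j+1}\le\frac{T_j+N_{j+1}}2,\qquad U_j\le\Delta,\qquad U_{j+1}\le\frac{U_j}R+T_j .$$

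For $j\ge s$ we have $N_j\le N(a,c)$. Indeed, suppose that $u<v$ lies in $G'$ and $\tau_a\not\le u$. By (A.5), their clock difference in $G$ is at least $2^{-s}\Delta$. By (A.2), at least half of a clock difference survives each level. The difference in $G'$ is therefore at least $2^{-s-j}\Delta\ge R^{k-j}$, which is impossible.

The recurrences now give $T_j\le N(a,c)+2^{-s}\Delta$ for $j\ge2s$, and then
$$U_{3s}\le\frac R{R-1}\big(N(a,c)+2^{1-s}\Delta\big).$$
By (A.4), $c-b+1\le\lambda^{3s}\delta U_{3s}$. This proves (A.6).

*Step 2. For every integer $s\ge4$, if $c-a\ge2^{-s/2}\ell$, then $N(a,c)\ge2^{-s}\Delta$.*

If $s\ge k/12$, then $\delta\ge\lambda^{-k}\ge2^{-s/2}$, and the bound $N(a,c)\ge c-a$ suffices. For smaller $s$ we use downward induction. Put $b=a+\lceil2^{-s/2}\ell/4\rceil\le c$. Then
$$N(a,b)\ge2^{-s-4}\Delta,\qquad c-b+1\ge\tfrac34\,2^{-s/2}\ell,\qquad 3(s+4)\le k.$$
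Apply (A.6) with $s+4$, and use $\lambda^{3s+12}\le2^{s/4}$. This gives
$$N(a,c)\ge\big(0.7\cdot2^{-3s/4}-2^{-s-3}\big)\Delta\ge2^{-s}\Delta .$$

*Step 3. For all $a\le c$,*

$$N(a,c)\ge\Big(1-\frac1R\Big)\frac{c-a}\delta-\frac\Delta{8R}. \tag{A.7}$$

If $c-a<2^{-15}\ell$, the right-hand side is negative. Otherwise Step 2 allows us to apply (A.6) with $s=30$ and $b=a+\lceil2^{-15}\ell\rceil$. The error terms sum to at most $(2^{-15}+90\cdot2^{-21}+2^{-29})\Delta\le\Delta/(8R)$.

*Step 4. The walk passes through every third child.*

Let $X=\{v\in G:v\le\tau_\ell\}$, and put $n_i=|X\cap G_i|$ and $\ell_i=|\tau\cap G_i|$. We have $\sum_in_i\le\Delta$. By (A.4), every $\ell_i$ is at most $\lambda\ell/R$. Since these numbers sum to $\ell$, each is at least $0.99\,\ell/R$.

Apply (A.7) to the first and last chain elements in $G_i$. Everything between them lies in $X\cap G_i$, and $1/\delta\le\lambda^k\le\Delta/(8R)$. We obtain

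$$n_i\ge\frac\Delta{2R}. \tag{A.8}$$

Let $i\le R-4$, and let $\tau_a$ be the last chain element in $G_i$. Since $a\le(i+1)\lambda\ell/R$, inequality (A.7) gives
$$N(a,\ell)\ge\Delta-\frac{(i+1)\Delta}R-(\lambda-1)\Delta-\frac{9\Delta}{8R}>\Delta-\frac{(i+3)\Delta}R .$$
By (A.5) with $v=\tau_\ell$, every element of $X\cap G_{i+3}$ lies above $\tau_a$.

Consequently, a walk in $X\cap G_{i+3}$ cannot stop there, and it leaves this child by moving to $G_i$. The new element is chosen uniformly from at most $n_i$ elements, which include all elements $z\le\tau_a$ of $G_i$. So a walk started in $X\cap G_{i+3j}$, for any $j\ge1$, makes at least $Z(G_i,\tau\cap G_i)/n_i$ expected visits to $\tau\cap G_i$.

*Step 5. Summation.*

Put $\delta_i=\ell_i/R^{k-1}$. For each $i\le R-31$, count the starting points in the ten children $G_{i+3},G_{i+6},\dots,G_{i+30}$. By Step 4, (A.8) and induction,

$$Z(G,\tau)\ge\frac{5\Delta}R\,(2R)^{k-91}\sum_{i=0}^{R-31}\frac{\delta_i^C}{n_i}.$$

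By (A.4), the mean $\bar\delta$ of these $R-30$ numbers $\delta_i$ satisfies
$$\bar\delta\ge\delta\,\frac{R-30\lambda}{R-30}\ge\delta\Big(1-\frac1{2C}\Big).$$
Hence $\bar\delta^C\ge\delta^C/2$. The Cauchy–Schwarz inequality and convexity give
$$\sum_{i=0}^{R-31}\frac{\delta_i^C}{n_i}\ge\frac1\Delta\Big(\sum_{i=0}^{R-31}\delta_i^{C/2}\Big)^2\ge\frac{(R-30)^2\delta^C}{2\Delta}.$$
Since $5(R-30)^2/(2R)\ge2R$ for $R=1024$, we conclude that $Z(G,\tau)\ge(2R)^{k-90}\delta^C$. □

## References

[1] A cube-root approximation bound for nonpreemptive machine minimization. Preprint arXiv:2612.14259 (2026).

[2] E. Balas, S. Ceria and G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Math. Prog.* **58** (1993) 295–324.

[3] L. Berghman, F.C.R. Spieksma and V. T'kindt, Solving a time-indexed formulation for an unrelated parallel machine scheduling problem by preprocessing and cutting planes. *RAIRO-Oper. Res.* **55** (2021) S1747–S1765.

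[4] J. Chuzhoy, S. Guha, S. Khanna and J. Naor, Machine minimization for scheduling jobs with interval constraints. *Proc. 45th FOCS* (2004) 81–90.

[5] J. Chuzhoy, V. Guruswami, S. Khanna and K. Talwar, Hardness of routing with congestion in directed graphs. *Proc. 39th STOC* (2007) 165–178.

[6] J. Chuzhoy and J. Naor, New hardness results for congestion minimization and machine scheduling. *J. ACM* **53** (2006) 707–721.

[7] Y. Crama and F.C.R. Spieksma, Scheduling jobs of equal length: complexity, facets and computational results. *Math. Prog.* **72** (1996) 207–227.

[8] M.E. Dyer and L.A. Wolsey, Formulating the single machine sequencing problem with release dates as a mixed integer program. *Disc. Appl. Math.* **26** (1990) 255–270.

[9] S. Felsner, On-line chain partitions of orders. *Theor. Comput. Sci.* **175** (1997) 283–292.

[10] L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.* **1** (1991) 166–190.

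[11] R.A. Moser and G. Tardos, A constructive proof of the general Lovász local lemma. *J. ACM* **57** (2010) Article 11.

[12] P. Raghavan and C.D. Thompson, Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* **7** (1987) 365–374.

[13] J.P. Sousa and L.A. Wolsey, A time indexed formulation of non-preemptive single machine scheduling problems. *Math. Prog.* **54** (1992) 353–367.

[14] J.M. van den Akker, C.P.M. van Hoesel and M.W.P. Savelsbergh, A polyhedral approach to single-machine scheduling problems. *Math. Prog.* **85** (1999) 541–572.
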